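\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\Large\bf The Mutual Information Guaranteed by Factorized Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
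\maketitle

\begin{abstract}
We determine how much mutual information between two random vectors can be enforced by maximizing a functional of a family of margins. For every family that includes the pairs, the answer is $\log\min\{d,|\sX|,|\sY|\}$ up to seven nats, where $d$ is the number of linearly independent entries of the margins and $\sX,\sY$ are the state spaces. For prime power alphabets and families that include the triples, we find, up to polynomial factors, the dimension needed to enforce exactly maximal mutual information and the sample size needed to enforce a given amount. For two vectors of $n$ bits, enforcing the exact maximum takes margins of order $(0.2200\ldots+o(1))n$.
\end{abstract}

\section{Introduction}

Infomax principles select the joint distributions under which the parts of a system depend on each other most strongly. Ay~\cite{Ay} initiated the study of the maximizers of the multi-information, and Ay and Knauf~\cite{AK} described them and their relation to pair interactions. A joint distribution has exponentially many entries. In applications one therefore replaces the objective by a proxy that is computed from small margins, as has been done for intrinsic rewards in robotics~\cite{ZAD,MGA}.

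Merkh and Mont\'ufar~\cite{MM} analyzed the proxies obtained by averaging the multi-information over a family $\Lambda$ of margins. For the multi-information they found that pair margins already give the right maximizers. The mutual information $MI(\bX,\bY)$ of two $N$-ary vectors of length $n$ behaves differently. Some maximizers of their proxy, the SFMI, have the largest possible value $n\log N$, but others have only $\log N$. They asked how $\Lambda$ should be chosen so as to capture maximizers of the mutual information tightly.

We take up the basic form of this question and allow arbitrary functionals of the margins. The \emph{guarantee} of a proxy is the least mutual information among its maximizers. Let $d$ be the number of linearly independent entries of the $\Lambda$-margins. Our first result is that, once $\Lambda$ contains the pairs, the best guarantee is
\[
\log\min\{d,|\sX|,|\sY|\}
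\]
up to seven nats. This holds for all finite alphabets and all vector lengths. The shape of the family plays no role beyond its dimension. Our other results concern prime powers $N$ and families that contain the triples. We show that a proxy whose maximizers all maximize the mutual information exists as soon as $d$ exceeds the necessary value $N^n$ by a polynomial factor. As a consequence, the least order of such a proxy is the Gilbert--Varshamov distance for length $2n$ and rate $1/2$, up to $O(\log n)$. Finally, if the proxy has to be estimated from $T$ samples, the best guarantee is $\log\min\{d,T^2,N^n\}$ up to $O(\log n)$.

The upper bounds rest on known arguments. That $d$ linear constraints can be met on $d$ states is Carath\'eodory's theorem, used in this way in~\cite{KM,Ay,AHSD}. The barrier $2\log T$ is due to McAllester and Stratos~\cite{MS}. Our contribution is to show that there is no further obstruction. The earlier lower bounds known to us treat entropy or support size, for the family of all margins of order $k$. Karloff and Mansour~\cite{KaM} showed that Carath\'eodory's bound on the support is attained, which does not bound the entropy from below. The entropy bounds of Albanna et al.~\cite{AHSD} for pairs, and of Gavinsky and Pudl\'ak~\cite{GP} for $k$-wise independent bits, reach about $\frac12\log d$ for fixed $k$. Geometrically, we construct large simplex faces of marginal polytopes. Kahle~\cite{Kahle} found such faces with $2^k-1$ vertices and Mont\'ufar~\cite{Mont} with $N^k$ vertices, whereas $d$ grows like $n^k$ for fixed $k$. Our faces must moreover be graphs of partial bijections. For the first result we cut them out of level sets of a random subset sum. For the others we use covering codes whose parity checks are visible in the margins, and we obtain these codes from the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT1,GGMT2}.

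\medskip

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:known} recalls the convex geometry that we need. Section~\ref{sec:proxy} introduces proxies and their guarantees. We determine the best guarantee in Section~\ref{sec:guarantee}, treat exact maximizers in Section~\ref{sec:exact}, and treat estimation in Section~\ref{sec:samples}. Section~\ref{sec:codes} constructs the codes used in the two preceding sections. Section~\ref{sec:disc} summarizes the results and lists what remains open.

\section{Mutual information and margins}
\label{sec:def}

Let $Z_1,\ldots,Z_m$ be random variables, where $Z_i$ has $N_i\geq2$ states. We split them into two nonempty vectors $\bX$ and $\bY$ with state spaces $\sX$ and $\sY$. The joint states are $z=(x,y)\in\sZ=\sX\times\sY$, and $\Delta_\sZ$ is the simplex of joint distributions. In the \emph{$N$-ary case} both vectors have length $n$ and all $N_i$ equal $N$. Logarithms are natural. The mutual information $MI_p(\bX,\bY)=H(\bX)+H(\bY)-H(\bX,\bY)$ satisfies
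\begin{equation}\label{eq:trivial}
MI_p(\bX,\bY)\leq\log\min\{|\supp p|,|\sX|,|\sY|\}.
\end{equation}
A set $S\subseteq\sZ$ is a \emph{matching} if no two of its elements share their $x$ or their $y$. The uniform distribution on a matching $S$ has mutual information $\log|S|$. In the $N$-ary case, the maximizers of the mutual information are the uniform distributions on matchings of size $N^n$.

For $\lambda\subseteq\{1,\ldots,m\}$ we write $Z_\lambda=(Z_i)_{i\in\lambda}$. The multi-information of this margin is $I(Z_\lambda)=\sum_{i\in\lambda}H(Z_i)-H(Z_\lambda)$. Throughout, $\Lambda$ is a nonempty family of such sets. We take it to be closed under subsets, since a margin determines all smaller ones. We write $p\sim q$ if $p$ and $q$ have the same $\lambda$-margin for every $\lambda\in\Lambda$. Equivalently, they give the same expectation to every element of the space $\sF_\Lambda$ spanned by the real functions of $z_\lambda$, $\lambda\in\Lambda$.

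Give each alphabet the structure of an abelian group. Let $A$ be the set of characters of $\sZ$ that depend only on $z_\lambda$ for some $\lambda\in\Lambda$. They form an orthogonal basis of the complexification of $\sF_\Lambda$. The \emph{dimension} of $\Lambda$ is
\[
d:=\dim\sF_\Lambda=|A|=\sum_{\lambda\in\Lambda}\prod_{i\in\lambda}(N_i-1).
\]
The kernel $\kappa(z,z')=\frac1d\sum_{\chi\in A}\chi(z)\overline{\chi(z')}$ is real and symmetric, and
\begin{equation}\label{eq:kernel}
\kappa(z,z)=1,\qquad|\kappa(z,z')|\leq1,\qquad\sum_{z'\in\sZ}\kappa(z,z')^2=\frac{|\sZ|}{d}.
\end{equation}
In the $N$-ary case, $\Lambda_k$ denotes the family of all sets of at most $k$ variables. Its dimension is $d_k=\sum_{j\leq k}\binom{2n}{j}(N-1)^j$.

\section{Distributions with fixed margins}
\label{sec:known}

We use two classical facts. The first is Carath\'eodory's theorem for the marginal polytope, which is the image of $\Delta_\sZ$ under the map to the $\Lambda$-margins and has dimension $d-1$.

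\begin{proposition}[Carath\'eodory]\label{prop:cara}
For every $p\in\Delta_\sZ$ there is a $q\sim p$ with $|\supp q|\leq d$.
\end{proposition}

A set of vectors \emph{positively spans} $\R^s$ if its nonnegative combinations fill $\R^s$. For a finite set this means that no nonzero linear form is nonnegative on the set.

\begin{proposition}[Steinitz; see~\cite{Davis}]\label{prop:steinitz}
A finite set that positively spans $\R^s$ has a subset of at most $2s$ elements that positively spans $\R^s$.
\end{proposition}

We call $F\subseteq\sZ$ \emph{facial} if it is the zero set of a nonnegative function in $\sF_\Lambda$. If $p$ is supported in a facial set, then so is every $q\sim p$. We call $S\subseteq\sZ$ \emph{simplicial} if every distribution supported in $S$ is the only element of $\Delta_\sZ$ with its $\Lambda$-margins. Subsets of simplicial sets are simplicial. These sets correspond to simplex faces of the marginal polytope; see the $S$-sets of~\cite{Mont}.

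\section{Factorized proxies}
\label{sec:proxy}

\begin{definition}[Proxy and guarantee]
A \emph{$\Lambda$-proxy} is a continuous function $\Phi\colon\Delta_\sZ\to\R$ with $\Phi(p)=\Phi(q)$ whenever $p\sim q$. Its \emph{guarantee} is the minimum of $MI_p(\bX,\bY)$ over the maximizers $p$ of $\Phi$. We write $G(\Lambda)$ for the supremum of the guarantees of all $\Lambda$-proxies. A proxy is \emph{exact} if all of its maximizers maximize $MI(\bX,\bY)$. A \emph{proxy of order $k$} is a $\Lambda_k$-proxy.
\end{definition}

\begin{example}\label{ex:MM}
The FMI and the SFMI of~\cite{MM} are proxies of order two. In the $N$-ary case, the uniform distribution on the $N$ constant strings maximizes every $I(Z_\lambda)$. Hence no average of marginal multi-informations guarantees more than $\log N$, however large the margins are.
\end{example}

There is a canonical best proxy, given by the minimum information principle of Globerson and Tishby~\cite{GT}. Put
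\[
MI_\Lambda(p):=\min_{q\sim p}MI_q(\bX,\bY).
\]

\begin{proposition}\label{prop:canonical}
The function $MI_\Lambda$ is a $\Lambda$-proxy. Its guarantee is $G(\Lambda)=\max_pMI_\Lambda(p)$.
\end{proposition}

\begin{proof}
The polytope $\{q\colon q\sim p\}$ depends continuously on $p$ in the Hausdorff metric~\cite{Hoffman}, so $MI_\Lambda$ is continuous. Since $MI_p(\bX,\bY)\geq MI_\Lambda(p)$, its guarantee is at least $\max_pMI_\Lambda(p)$. Conversely, if $p$ maximizes a $\Lambda$-proxy, then so does every $q\sim p$. The guarantee of that proxy is thus at most $MI_\Lambda(p)$.
\end{proof}

So $G(\Lambda)$ is also the largest lower bound on the mutual information that can ever be deduced from the $\Lambda$-margins. In particular,
\begin{equation}\label{eq:matching}
G(\Lambda)\geq\log|S|\quad\text{for every nonempty simplicial matching }S.
\end{equation}

\section{The guarantee of a family of margins}
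\label{sec:guarantee}

We first show that a facial set with few linear dependencies has a large simplicial subset. The proof combines a standard Gale diagram argument with the trace bound on the rank of a matrix.

\begin{lemma}\label{lem:extract}
Every facial set $F$ has a simplicial subset of size at least $|F|-2\sum\kappa(z,z')^2$, where the sum runs over the ordered pairs of distinct elements of $F$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space of real functions that are supported in $F$ and orthogonal to $\sF_\Lambda$, and let $s=\dim\mathcal K$. The matrix $\kappa_F=(\kappa(z,z'))_{z,z'\in F}$ annihilates $\mathcal K$. So the symmetric matrix $\kappa_F-\mathrm{Id}$ has the eigenvalue $-1$ with multiplicity at least $s$. Taking its squared Frobenius norm gives $s\leq\sum\kappa(z,z')^2$.

Every $g\in\mathcal K$ sums to zero, so $g\geq0$ implies $g=0$. Hence the evaluations $g\mapsto g(z)$, $z\in F$, positively span the dual of $\mathcal K$. By Proposition~\ref{prop:steinitz} there is a set $E\subseteq F$ with $|E|\leq2s$ such that $0$ is the only element of $\mathcal K$ that is nonnegative on $E$.

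Let $p$ be supported in $F\setminus E$ and let $q\sim p$. Then $q$ is supported in $F$, so $q-p\in\mathcal K$. Since $q-p\geq0$ on $E$, we get $q=p$. Thus $F\setminus E$ is simplicial.
\end{proof}

\begin{theorem}[Guarantee vs.\ dimension]\label{thm:guarantee}
Consider arbitrary finite alphabets, and put $K=\min\{d,|\sX|,|\sY|\}$. Every family satisfies $G(\Lambda)\leq\log K$. If $\Lambda$ contains all pairs of variables, then there is a simplicial matching of size at least $K/770$, and
\[
\log K-7\;\leq\;G(\Lambda)\;\leq\;\log K.
\]
\end{theorem}

The pair margins enter because they determine the mean and the variance of any sum $h(z)=\sum_ih_i(z_i)$. They can therefore confine a distribution to a level set of $h$. A random sum acts as a hash function, a fact familiar from cryptography~\cite{IN}. We choose its range so that a typical level set has a small constant times $K$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
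The upper bound follows from Propositions~\ref{prop:cara} and~\ref{prop:canonical} and from~\eqref{eq:trivial}. By~\eqref{eq:matching} and $\log770<7$, it remains to find the matching.

Put $R=|\sZ|/K$. Since $K\leq\min\{|\sX|,|\sY|\}$, we have $R\geq\max\{|\sX|,|\sY|\}\geq|\sZ|^{1/2}$. For distinct states $z=(x,y)$ and $z'=(x',y')$ define
\[
c(z,z')=2\kappa(z,z')^2+\one[x=x']+\one[y=y'].
\]
By~\eqref{eq:kernel}, we have $c(z,z')\leq3$ and $\sum_{z'\neq z}c(z,z')\leq4R$. Given a facial set $F$, apply Lemma~\ref{lem:extract}, and then delete every state that shares its $x$ or its $y$ with another element of $F$. This leaves a simplicial matching of size at least
\begin{equation}\label{eq:size}
\sum_{z\in F}\Big(1-\sum_{z'\in F\setminus\{z\}}c(z,z')\Big).
\end{equation}

\smallskip

We need a weighted version of the bound on $\sum c(z,z')$. Let $\theta_i=\log N_i/\log|\sZ|$, so that $\sum_i\theta_i=1$, and let $\delta(z,z')=\sum_{i\colon z_i\neq z_i'}\theta_i$. We claim that, for every $z$,
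\begin{equation}\label{eq:weighted}
\sum_{z'\neq z}\frac{c(z,z')}{\sqrt{\delta(z,z')}}\leq36R.
\end{equation}
The terms with $\delta>1/60$ contribute at most $\sqrt{60}\cdot4R\leq32R$. The number of states $z'$ with $\delta\leq1/60$ is at most
\[
\sum_{z'}|\sZ|^{\frac1{20}-3\delta(z,z')}=|\sZ|^{\frac1{20}}\prod_i\Big(1+\frac{N_i-1}{N_i^3}\Big)\leq|\sZ|^{\frac14},
\]
because the $i$th factor is at most $9/8<N_i^{1/5}$. For $z'\neq z$ we have $\delta^{-1/2}\leq(\log_2|\sZ|)^{1/2}\leq\frac43|\sZ|^{1/4}$. These terms thus contribute at most $4|\sZ|^{1/2}\leq4R$, which proves~\eqref{eq:weighted}.

\smallskip

Now let $\sigma=96R$. For each $i$ and each state $a$ of $Z_i$, draw an independent Poisson variable $h_i(a)$ with mean $\sigma^2\theta_i$. Put $h(z)=\sum_ih_i(z_i)$. Each level set $F_t=\{z\colon h(z)=t\}$ is facial, since $(h-t)^2\in\sF_\Lambda$.

By Fourier inversion and $1-\cos u\geq2u^2/\pi^2$ on $[-\pi,\pi]$, a Poisson variable with mean $\mu$ takes any given value with probability at most
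\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos u)}\,du\leq\sqrt{\frac{\pi}{8\mu}}\leq\frac{2}{3\sqrt\mu}.
\]
For $z\neq z'$, the variable $h(z)-h(z')$ is a difference of two independent Poisson variables with mean $\sigma^2\delta(z,z')$. It therefore vanishes with probability at most $2/(3\sigma\sqrt{\delta(z,z')})$. Let $\gamma(z)$ be the sum of $c(z,z')$ over all $z'\neq z$ with $h(z')=h(z)$. By~\eqref{eq:weighted}, $\E\gamma(z)\leq24R/\sigma=1/4$.

Let $\mathcal J$ be the set of integers at distance less than $2\sigma$ from $\sigma^2$. Then $|\mathcal J|\leq4\sigma+1\leq385R$. Since $h(z)$ has mean and variance $\sigma^2$, it lies in $\mathcal J$ with probability at least $3/4$. Hence
\[
\E\sum_{t\in\mathcal J}\sum_{z\in F_t}(1-\gamma(z))\geq\sum_{z\in\sZ}\big(\Pr[h(z)\in\mathcal J]-\E\gamma(z)\big)\geq\frac{|\sZ|}2.
\]
For some $h$ and some $t\in\mathcal J$, the quantity~\eqref{eq:size} with $F=F_t$ is therefore at least $|\sZ|/(770R)=K/770$.
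\end{proof}

\begin{corollary}\label{cor:k}
In the $N$-ary case, for every $k\geq2$, the best guarantee of a proxy of order $k$ is within seven nats of $\min\{\log d_k,n\log N\}$. For fixed $k$ and $N$ it is $k\log n+O(1)$.
\end{corollary}

\begin{remark}
The hypothesis on pairs cannot be replaced by the connected covering condition that governs the multi-information in~\cite{MM}. In the $N$-ary case, let $\Lambda$ be generated by the margins $\bX$, $\bY$ and $(X_1,Y_1)$. Then $d\geq N^n$. But every $p$ has the same $\Lambda$-margins as $p(x_1,y_1)p(x|x_1)p(y|y_1)$, whose mutual information is at most $\log N$.
\end{remark}

\section{Exact proxies}
\label{sec:exact}

From now on we consider the $N$-ary case. Theorem~\ref{thm:guarantee} comes within a constant of $n\log N$ once $d\geq N^n$. An exact proxy needs a matching that misses no state at all, and for this we turn to linear codes.

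Let $N$ be a power of a prime $\ell$. Identify each alphabet with a vector space over $\F_\ell$, so that $\sZ=V:=\F_\ell^\nu$ with $\nu=2n\log_\ell N$. We identify $u\in V$ with the character $\chi_u(z)=\exp(2\pi\mathrm i\langle u,z\rangle/\ell)$. Then $A$ becomes a subset of $V$ with $d$ elements.

\begin{lemma}\label{lem:code}
Let $N$ be a power of the prime $\ell$. There is a constant $C=C(N)$ with the following property. If $\Lambda$ contains all sets of at most three variables, and $r\geq0$ is an integer with $\ell^r\leq\min\{N^n,d/(2n)^C\}$, then there is a subspace $W\subseteq V$ such that
\begin{enumerate}
\item[(i)] $W$ is spanned by elements of $A$, and $A+W=V$;
\item[(ii)] the code $\sC=W^\perp$ is a simplicial matching of size $\ell^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose subspaces $P\subseteq\sX\times\{0\}$ and $Q\subseteq\{0\}\times\sY$ of dimension $r$. The set $A$ contains every vector with at most three nonzero coordinates. For large $C$, Proposition~\ref{prop:cover} below gives a subspace $W$ that satisfies (i) and $V=P\oplus W=Q\oplus W$. In particular $|\sC|=\ell^r$. A codeword with $x=0$ is orthogonal to $P+W$ and hence is zero. The same holds for $y=0$. By linearity, $\sC$ is a matching.

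Let $p$ be supported in $\sC$ and let $q\sim p$. For $w\in A\cap W$ we have $\E_q\chi_w=\E_p\chi_w=1$. These vectors span $W$, so $q$ is supported in $\sC$. Since $A+W=V$, every character agrees on $\sC$ with a character from $A$. Thus $p$ and $q$ have the same Fourier transform, and $q=p$.
\end{proof}

\begin{theorem}[Exact proxies vs.\ dimension]\label{thm:exact}
Let $N$ be a prime power and let $\Lambda$ contain all sets of at most three variables. If $d<N^n$, then no $\Lambda$-proxy is exact. If $d\geq(2n)^{C}N^n$, with $C=C(N)$, then there is an exact $\Lambda$-proxy.

For $N=2$, this proxy can be taken to be an integer combination of the multi-informations $I(Z_\lambda)$, $\lambda\in\Lambda$. Its maximizers are then the $2^n$ distributions with $\bX$ uniform and $\bY=L\bX+b$, where $L$ is a fixed invertible matrix and $b\in\F_2^n$.
\end{theorem}

For binary variables it is thus enough to allow weights of both signs in the factorized multi-information of~\cite{MM}. By Example~\ref{ex:MM}, positive weights do not suffice when $n\geq2$.

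\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The first statement follows from Theorem~\ref{thm:guarantee}. For the second, apply Lemma~\ref{lem:code} with $\ell^r=N^n$. By~\eqref{eq:matching} and Proposition~\ref{prop:canonical}, the proxy $MI_\Lambda$ is exact.

\smallskip

Now let $N=2$. The code $\sC$ is the graph of an invertible matrix $L$. Let $\Lambda'$ consist of the sets in $\Lambda$ that are minimal among the supports of nonzero vectors of $W$. Let $\Lambda''$ consist of the sets in $\Lambda$ that contain no such support. Every element of $A\cap W$ is a sum of indicator vectors of disjoint sets from $\Lambda'$, so these indicator vectors span $W$. No variable is constant on $\sC$, so the sets in $\Lambda'$ have at least two elements. No unit vector lies in $\sC$, so these sets cover all variables.

Consider the dual total correlation~\cite{Han},
\[
J(Z_\lambda):=(|\lambda|-1)I(Z_\lambda)-\sum_{i\in\lambda}I(Z_{\lambda\setminus i})=H(Z_\lambda)-\sum_{i\in\lambda}H(Z_i|Z_{\lambda\setminus i}).
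\]
For $|\lambda|\geq2$ its maximizers are the uniform distributions on the two parity classes; compare~\cite{AP}. Indeed, for each $j\in\lambda$,
\[
J(Z_\lambda)=H(Z_{\lambda\setminus j})-\sum_{i\in\lambda\setminus j}H(Z_i|Z_{\lambda\setminus i})\leq(|\lambda|-1)\log2.
\]
Equality means that any $|\lambda|-1$ of the variables are jointly uniform and determine the remaining one. The support then contains exactly one endpoint of each edge of the cube, so it is a parity class. Define
\[
\Phi=\sum_{\lambda\in\Lambda'}J(Z_\lambda)-\sum_{\lambda\in\Lambda''}I(Z_\lambda).
\]
Under the uniform distribution on a coset of $\sC$, the margins in $\Lambda'$ are uniform on a parity class and those in $\Lambda''$ are uniform. Such a distribution maximizes every term of $\Phi$. Hence every maximizer $q$ of $\Phi$ also maximizes every term.

The terms from $\Lambda'$ force $q$ to be supported in a coset of $\sC$ and to have uniform one-variable margins. The terms from $\Lambda''$ then force every margin in $\Lambda''$ to be uniform. Let $v\in V\setminus W$, and choose $u\in A\cap(v+W)$ with the smallest support. This support is nonempty. It lies in $\Lambda''$, since otherwise adding a vector of $W$ would shrink it. Therefore $|\E_q\chi_v|=|\E_q\chi_u|=0$. So $q$ is uniform on its coset, as claimed.
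\end{proof}

We can now determine the order that a proxy must have. Let
\[
h_N(t)=t\log_N(N-1)-t\log_Nt-(1-t)\log_N(1-t),
\]
and let $\delta_N\in(0,1-1/N)$ be the solution of $h_N(\delta_N)=1/2$. For instance, $2\delta_2=0.2200\ldots$.

\begin{corollary}[Least order of a proxy]\label{cor:order}
For a fixed prime power $N$, the least order of an exact proxy is $2\delta_Nn+O(\log n)$. For every $N$, the least order of a proxy with the same set of maximizers as $MI(\bX,\bY)$ is $n+1$.
\end{corollary}

\begin{proof}
For $k\leq2n(1-1/N)$ we have the standard estimate
\[
(2n+1)^{-1}N^{2nh_N(k/2n)}\leq d_k\leq N^{2nh_N(k/2n)}.
\]
Since $h_N'(\delta_N)>0$, the first statement follows from Theorem~\ref{thm:exact}.

The proxy $H(\bY)-\sum_iH(Y_i|\bX)$ has order $n+1$. It is maximal precisely when $\bY$ is uniform and is a function of $\bX$, that is, at the maximizers of the mutual information. For the lower bound, let $p_b$ be the maximizer with $Y_1=X_1+\cdots+X_n+b \bmod N$ and $Y_i=X_i$ for $i\geq2$. Any $n$ variables miss one of the $n+1$ groups $\{X_1\},\{Y_1\},\{X_2,Y_2\},\ldots,\{X_n,Y_n\}$. Shifting the variables of that group by a constant turns $p_0$ into $p_1$. So $p_0$, $p_1$ and $\frac12(p_0+p_1)$ have the same margins of order $n$. The last of these does not maximize the mutual information.
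\end{proof}

\begin{example}
Let $N=2$ and let $n$ be even. The maximizer $\bY=\bX$, which the SFMI favors, is not determined by its margins of order $n-1$. They do not change when $\bX$ is conditioned to have even parity. Consider instead the code given by $Y_{2j-1}=X_{2j-1}+X_{2j}$ and $Y_{2j}=X_{2j}$. On this code each nonzero linear form in $(X_{2j-1},X_{2j})$ equals a single variable. So every linear form is a sum of at most $n/2$ variables. Condition (i) of Lemma~\ref{lem:code} holds for $\Lambda_k$ with $k=\max\{3,n/2\}$, and we obtain an explicit exact proxy of this order.
\end{example}

\section{Proxies estimated from samples}
\label{sec:samples}

A proxy that is estimated from data is known only up to some error, so its approximate maximizers matter. We scale the proxy so that this error is $1$.

\begin{definition}[Guarantee from $T$ samples]
A proxy $\Phi$ is \emph{$T$-estimable} if there is a function $\hat\Phi$ of $T$ independent samples from $p$ such that $\Pr[|\hat\Phi-\Phi(p)|\leq1]\geq3/4$ for every $p\in\Delta_\sZ$. A \emph{near maximizer} is a $p$ with $\Phi(p)\geq\max\Phi-3$. Let $G_T(\Lambda)$ be the supremum, over all $T$-estimable $\Lambda$-proxies, of the least mutual information of a near maximizer.
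\end{definition}

\begin{theorem}[Guarantee vs.\ sample size]\label{thm:samples}
Put $K_T=\min\{d,T^2,N^n\}$. Every family satisfies $G_T(\Lambda)\leq\log K_T$. If $N$ is a prime power and $\Lambda$ contains all sets of at most three variables, then
\[
G_T(\Lambda)\geq\log K_T-C'\log(2n),
\]
where $C'$ depends only on $N$.
\end{theorem}

For the upper bound we follow the subsampling argument of~\cite{MS}. For the lower bound we use a version of the collision statistic~\cite{GR} that can be read off the margins.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
The bounds $\log d$ and $n\log N$ follow from Theorem~\ref{thm:guarantee}. Let $p$ maximize a $T$-estimable proxy $\Phi$. Draw a list of $T^2$ samples from $p$, and let $q$ be its empirical distribution. Evaluate $\hat\Phi$ on $T$ entries of the list chosen independently and uniformly. Then $|\hat\Phi-\Phi(q)|\leq1$ with probability at least $3/4$. The chosen positions are distinct with probability at least $1/2$, and in that case the entries are independent samples from $p$. So $|\hat\Phi-\Phi(p)|\leq1$ with probability at least $3/8$. The two events intersect. Hence some $q$ with at most $T^2$ support points is a near maximizer, and~\eqref{eq:trivial} gives the upper bound.

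\smallskip

For the lower bound, fix a large constant $C_1=C_1(N)\geq C$. We may assume $K_T\geq64\ell(2n)^{C_1}$, since otherwise the claim follows from $G_T\geq0$. Let $M\geq64$ be the largest power of $\ell$ that does not exceed $K_T/(2n)^{C_1}$. Take $W$ and $\sC$ from Lemma~\ref{lem:code}, with $|\sC|=M$.

Choose a basis of $W$ inside $A$, and let $g(z)\leq\nu$ be the number of basis vectors that are not orthogonal to $z$. Choose a set $A_0\subseteq A$ of representatives of $V/W$, and put $\varphi(z)=M^{-1/2}(\chi_u(z))_{u\in A_0}$. We regard the $\varphi(z)$ as unit vectors in $\R^{2M}$. Those with $z\in\sC$ are orthonormal. Define
\[
\Psi(p)=\sqrt M\,\E_pg+M\,\|\E_p\varphi\|^2,\qquad\Phi=-\min\{\Psi,5\}.
\]
Then $\Phi$ is a $\Lambda$-proxy. Fix $p$, and write $\psi=\Psi(p)$ and $\varepsilon=p(\sZ\setminus\sC)$. Let $p_\sC$ be the restriction of $p$ to $\sC$, without normalization. Since $g\geq1$ outside $\sC$,
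\begin{equation}\label{eq:l2}
\varepsilon\leq\frac{\psi}{\sqrt M},\qquad\|p_\sC\|_2\leq\|\E_p\varphi\|+\varepsilon\leq\frac{\sqrt\psi+\psi}{\sqrt M}.
\end{equation}

The uniform distribution on $\sC$ has $\Psi=1$, so a near maximizer has $\psi\leq4$. By~\eqref{eq:l2} it has $\varepsilon\leq4/\sqrt M\leq1/2$. Its conditional distribution on $\sC$ has Euclidean norm at most $12/\sqrt M$, and hence entropy at least $\log(M/144)$. On the matching $\sC$ this entropy equals the mutual information. Conditioning on the indicator of $\sC$ raises the mutual information by at most $\log2$. Therefore
\[
MI_p(\bX,\bY)\geq(1-\varepsilon)\log(M/144)-\log2\geq\log M-O(1).
\]

It remains to estimate $\Phi$ at an arbitrary $p$. From samples $z^1,\ldots,z^T$ form the unbiased estimator
\[
\hat\Psi=\frac{\sqrt M}{T}\sum_ig(z^i)+\frac{M}{T(T-1)}\sum_{i\neq j}\langle\varphi(z^i),\varphi(z^j)\rangle.
\]
The first term has variance at most $M\nu\,\E_pg/T\leq\nu\psi\sqrt M/T$. For the second, let $\Sigma=\E_p\varphi\varphi^\top$. By~\eqref{eq:l2}, its Frobenius norm satisfies $\|\Sigma\|_F\leq\|p_\sC\|_2+\varepsilon\leq3(1+\psi)/\sqrt M$. The variance formula for $U$-statistics bounds the variance of the second term by
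\[
M^2\Big(\frac4T\|\Sigma\|_F\|\E_p\varphi\|^2+\frac4{T^2}\|\Sigma\|_F^2\Big)\leq(1+\psi)^2\Big(\frac{12\sqrt M}{T}+\frac{36M}{T^2}\Big).
\]
We have $\sqrt M/T\leq(2n)^{-C_1/2}$. For large $C_1$, the standard deviation of $\hat\Psi$ is thus at most $(1+\psi)/20$. So $|\hat\Psi-\psi|\leq(1+\psi)/10$ with probability at least $3/4$. On this event, either $\psi\leq9$ and the error is at most $1$, or both $\psi$ and $\hat\Psi$ exceed $5$. Hence $\hat\Phi=-\min\{\hat\Psi,5\}$ is the required estimator.
\end{proof}

\section{Codes and coverings}
\label{sec:codes}

We now prove the covering statement used in Lemma~\ref{lem:code}. When $A$ is a Hamming ball, $A+W=V$ says that $W$ is a covering code. Here $A$ is a nearly arbitrary set, and the difficulty is that the generators of $W$ must come from $A$ as well. The \emph{weight} of a vector is the number of its nonzero coordinates.

We use the following combination of the Balog--Szemer\'edi--Gowers theorem~\cite[Section~2.5]{TV} and the polynomial Freiman--Ruzsa theorem~\cite[Theorem~1.1]{GGMT2}.

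\begin{proposition}[\cite{TV,GGMT2}]\label{prop:pfr}
For every prime $\ell$ there is a constant $a_0$ with the following property. Let $B$ be a nonempty subset of a finite vector space over $\F_\ell$, and let $\tau\geq2$. If $b_1-b_2=b_3-b_4$ has at least $|B|^3/\tau$ solutions in $B$, then some coset of a subspace of size at most $|B|$ contains at least $\tau^{-a_0}|B|$ elements of $B$.
\end{proposition}

Indeed, the first theorem gives $B'\subseteq B$ with $|B'|\geq\tau^{-O(1)}|B|$ and $|B'+B'|\leq\tau^{O(1)}|B'|$. The second covers $B'$ by $\tau^{O_\ell(1)}$ cosets of a subspace of size at most $|B'|$.

\begin{proposition}\label{prop:three}
Given three proper subspaces of $\F_\ell^\nu$, one of which has codimension at least two, there is a vector of weight at most three outside all of them.
\end{proposition}

\begin{proof}
Choose nonzero linear forms $\alpha,\beta,\gamma$ that vanish on the three subspaces, with $\gamma$ belonging to the one of codimension at least two. If $\ell\geq3$, three hyperplanes do not cover the space. If $\ell=2$, we can choose $\gamma\neq\alpha+\beta$, and then the system $\alpha=\beta=\gamma=1$ is consistent. In both cases there is a vector at which all three forms are nonzero. A consistent system of three linear equations has a solution of weight at most three, so the same three values are taken at such a vector.
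\end{proof}

\begin{proposition}\label{prop:cover}
For every prime $\ell$ there is a constant $C_0$ with the following property. Let $V=\F_\ell^\nu$ with $\nu\geq2$, and let $P,Q\subseteq V$ be subspaces of dimension $r$. Let $A\subseteq V$ contain all vectors of weight at most three, and suppose $|A|\geq\nu^{C_0}\ell^r$. Then there is a subspace $W$, spanned by elements of $A$, such that
\[
A+W=V\qquad\text{and}\qquad V=P\oplus W=Q\oplus W.
\]
\end{proposition}

\begin{proof}
We build $W$ one generator at a time. At each stage, let $\bar V=V/W$, and let $B,\bar P,\bar Q$ be the images of $A,P,Q$. Call $w\in\bar V$ \emph{admissible} if $w\in B\setminus(\bar P\cup\bar Q)$. To \emph{divide by $w$} means to add a preimage of $w$ from $A$ to the generators. We only divide by admissible vectors, so $P$ and $Q$ always map injectively into $\bar V$. The goal is to reach $B=\bar V$ and $\dim\bar V=r$.

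\smallskip
\emph{Step 1: making $B$ dense in a subspace.}
As long as possible, divide by an admissible vector that reduces $|B|$ by at most $|B|/\nu$. This happens at most $\nu$ times. At the end $|B|\geq|A|/4\geq4\ell^r$, provided that $C_0\geq4$. So at least half of the elements of $B$ are admissible.

Let $\rho(v)$ be the number of pairs $(b,b')\in B^2$ with $b-b'=v$. Dividing by any admissible $w$ would now lose more than $|B|/\nu$ elements. Thus $\sum_{c\in\F_\ell^\times}\rho(cw)\geq|B|/\nu$ for these $w$. It follows that $\sum_{w\in B}\rho(cw)\geq|B|^2/(2\ell\nu)$ for some $c\neq0$. By Cauchy--Schwarz,
\[
\sum_v\rho(v)^2\geq\frac{|B|^3}{(2\ell\nu)^2}.
\]
Apply Proposition~\ref{prop:pfr}, and let $U\subseteq\bar V$ be the linear span of the resulting coset. Then $|U|\leq\ell|B|$, and the set $B_0=B\cap U$ satisfies
\begin{equation}\label{eq:dense}
|B_0|\geq\nu^{-a}|U|,\qquad|B_0|\geq\nu^{-a}|A|.
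\end{equation}
Here $a>0$ depends only on $\ell$, and not on $C_0$.

\smallskip
\emph{Step 2: removing the bias.}
Let $\xi$ be uniform on $B_0$. Call a linear form $\alpha$ on $U$ \emph{biased} if $\Pr[\alpha(\xi)=0]\geq3/4$. We bound the span of the biased forms by the entropy proof of Chang's lemma~\cite{IMR}. By Pinsker's inequality, a biased form has $H(\alpha(\xi))\leq\log\ell-1/8$. Given $s$ linearly independent biased forms, extend them to a coordinate system on $U$. Subadditivity gives $\log|B_0|=H(\xi)\leq\log|U|-s/8$, so $s\leq8a\log\nu$. Let $U_0\subseteq U$ be the common kernel of all biased forms. By~\eqref{eq:dense},
\begin{equation}\label{eq:room}
t:=\dim U_0-r\geq(C_0-a)\log_\ell\nu-8a\log\nu.
\end{equation}
By the choice of $C_0$ we can make $t$ exceed any given multiple of $\log\nu$. In particular $t\geq2$.

As long as the image of $U_0$ is not all of $\bar V$, divide by an admissible vector outside this image. To find one, apply Proposition~\ref{prop:three} to the preimages in $V$ of this image, of $\bar P$ and of $\bar Q$. The codimension condition holds because $U_0$ keeps mapping injectively into $\bar V$. At the end, $U_0$ maps isomorphically onto $\bar V$, and $\dim\bar V=r+t$.

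Let $\mu$ be the distribution of the image of $\xi$ in $\bar V$. It is supported in $B$. The map $U\to\bar V$ is onto, so its fibers have size $|U|/|\bar V|$. A nonzero form $\beta$ on $\bar V$ pulls back to a form on $U$ that does not vanish on $U_0$, and which is therefore not biased. Hence
\begin{equation}\label{eq:mu}
\max_v\mu(v)\leq\frac{\nu^a}{|\bar V|},\qquad\mu(\ker\beta)<\frac34\quad\text{for all }\beta\neq0.
\end{equation}

\smallskip
\emph{Step 3: covering three quarters.}
Draw $w_1,\ldots,w_j$ independently from $\mu$, where $j=\lceil4a\log\nu\rceil+8$. Let $\eta$ be the fraction of $\bar V/\langle w_1,\ldots,w_j\rangle$ that the image of $B$ misses. It is at most the $\chi^2$-divergence of the image of $\mu$ from the uniform distribution. This divergence equals $\sum|\hat\mu(\beta)|^2$, summed over the nonzero forms $\beta$ that vanish on all $w_i$, where $\hat\mu(\beta)=\sum_v\mu(v)e^{2\pi\mathrm i\beta(v)/\ell}$. By~\eqref{eq:mu} and Parseval's identity,
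\[
\E\eta\leq(3/4)^j\,|\bar V|\sum_v\mu(v)^2\leq(3/4)^j\nu^a<1/8.
\]
So $\eta\leq1/4$ with probability greater than $1/2$.

The vector $w_i$ fails to be admissible at its turn only if it lies in $\bar P+\langle w_1,\ldots,w_{i-1}\rangle$ or in $\bar Q+\langle w_1,\ldots,w_{i-1}\rangle$. By~\eqref{eq:mu}, this happens for some $i$ with probability at most $2j\nu^a\ell^{j-t}$. By~\eqref{eq:room}, this is less than $1/2$ for large $C_0$. We can therefore divide by $j$ admissible vectors so that $B$ misses a fraction $\eta\leq1/4$ of $\bar V$.

\smallskip
\emph{Step 4: covering everything.}
We use the squaring argument known from covering codes~\cite{Cohen}. For uniform $w\in\bar V$, the fraction of vectors $v$ with $v\notin B$ and $v+w\notin B$ has mean $\eta^2$. This fraction bounds the value of $\eta$ after dividing by $w$. If $\eta\leq1/4$ and $\dim\bar V\geq r+3$, then at least half of $\bar V$ is admissible. So some admissible $w$ replaces $\eta$ by a value at most $2\eta^2$. After $i$ such divisions, $2\eta\leq2^{-2^i}$. For $i=\lceil\log_2(\nu\log_2\ell)\rceil$ this gives $\eta<\ell^{-\nu}$, and hence $\eta=0$. The dimension condition holds throughout, because~\eqref{eq:room} gives $t\geq j+i+3$ for large $C_0$.

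Now $B=\bar V$. A vector space is not a union of two proper subspaces, so we can go on dividing by admissible vectors until $\dim\bar V=r$.
\end{proof}

\section{Discussion}
\label{sec:disc}

We studied what the maximizers of a functional of margins can be made to satisfy. Under mild assumptions on the family, the mutual information that they are forced to have is set by two counts: the number of independent entries of the margins, and the number of samples.

\paragraph{Multi-information vs.\ mutual information}
For the multi-information of $N$-ary variables, a spanning tree of pair margins gives a proxy with the correct maximizers~\cite{MM}. For the mutual information of two vectors, enforcing $g$ nats takes a dimension of order $e^g$. Any family of that dimension will do, provided that it contains the pairs and the state spaces are large enough. See Theorem~\ref{thm:guarantee}.

\paragraph{Some maximizers vs.\ all maximizers}
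For $n$ pairs of bits, a proxy can have a subset of the correct maximizers from order $(0.2200\ldots+o(1))n$ on. It can have precisely the correct maximizers from order $n+1$ on. See Theorem~\ref{thm:exact} and Corollary~\ref{cor:order}.

\paragraph{Computation vs.\ estimation}
For prime powers $N$ and families that contain the triples, a single proxy enforces $g\leq n\log N-O(\log n)$ nats with dimension $e^g$ and $e^{g/2}$ samples, up to polynomial factors. Neither resource can make up for a lack of the other. See Theorem~\ref{thm:samples}.

\subsection*{Consequences for intrinsic rewards}

A reward computed from polynomially many marginal probabilities always has a maximizer with only $O(\log n)$ nats of mutual information. Our results concern the full simplex, and a policy model or an optimization method may exclude such maximizers. When a reward of this kind reliably leads to mutual information of order $n$, the reward alone therefore cannot account for it.

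\subsection*{Possible generalizations}

Theorems~\ref{thm:exact} and~\ref{thm:samples} assume that $N$ is a prime power and that $\Lambda$ contains the triples. We do not know whether they hold for all $N$, or with pairs alone. We also do not know whether the polynomial factor in Theorem~\ref{thm:exact} can be replaced by a constant. For $\Lambda_k$, a proof by linear codes would give covering codes of rate $1/2$ and bounded density. Finally, for families that do not contain all pairs, the links between the two vectors can form a bottleneck, and a formula for $G(\Lambda)$ remains to be found.

\end{document}
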